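# Sharp Coerciveness Bounds for a Smoothing Newton Algorithm for Definable Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Sun solve mathematical programs with complementarity constraints (MPCCs) by applying Newton's method to a smoothed and regularized KKT map $R(\mu,y)$, which they assume to be coercive. We prove a lower bound on $\|R\|$ that implies this assumption. The data must be definable in an o-minimal structure, and the objective and inequality functions must decrease at most linearly, which slack variables always ensure. No convexity or constraint qualification is needed. For polynomial data and bounded $\mu$, the bound is $\mu\|y\|\le C(1+\|R\|)$, as for a regularized monotone map. For general definable data, a factor of order $\sqrt{\ln(1/\mu)}$ appears. Both orders are optimal, and coerciveness can fail for analytic data. We also disprove the original claim that the iterates are bounded, and give a corrected convergence theorem under the original nonsingularity and Hessian assumptions.

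**Key words:** Mathematical program with complementarity constraints, smoothing algorithm, Tikhonov regularization, coerciveness, o-minimal structure.

**AMS subject classifications:** 90C30, 90C33, 14P10.

## 1 Introduction

A mathematical program with complementarity constraints (MPCC) is in general nonconvex, even when its data are affine. The tools that keep Newton iterates bounded for monotone problems are therefore not available for it.

We study the problem

$$\begin{array}{rl}\text{Minimize}& f(x)\\ \text{Subject to}& g(x)\le 0,\ h(x)=0,\ \min\{G(x),H(x)\}=0,\end{array}\tag{1.1}$$

where $f:\Re^n\to\Re$, $g:\Re^n\to\Re^p$, $h:\Re^n\to\Re^q$ and $G,H:\Re^n\to\Re^m$ are twice continuously differentiable.

Smoothing methods for (1.1) usually solve a sequence of nonlinear programs [7]. Other methods work with a system of equations [8, 9]. Huang and Sun [9] apply a damped Newton method to an equation $R(\mu,y)=0$, where $y$ collects $x$ and the multipliers, and $\mu$ is both a smoothing and a Tikhonov parameter. Their Assumptions 4.1–4.6 are as follows.

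- (A1) The Newton matrices are nonsingular.
- (A2) $R$ is coercive: $\|R(\mu,y)\|\to\infty$ as $\|y\|\to\infty$ with $\mu$ in a compact subset of $(0,\infty)$.
- (A3) The zero set of $R$ is nonempty and bounded.
- (A4) The MPCC linear independence constraint qualification (MPCC-LICQ) holds at the limit.
- (A5) The iterates are asymptotically weakly nondegenerate.
- (A6) The Hessian of the smoothed Lagrangian is positive semidefinite at all late iterates.

For complementarity problems and box constrained variational inequalities, the analogue of (A2) follows from the $P_0$ property [6, 15, 18]. Level sets of unregularized KKT reformulations are studied in [16]. For the MPCC, [9] gives only sufficient conditions on the behavior of the components of $R$ along unbounded sequences. We know of no result that verifies (A2) for a general class of nonconvex problems.

Our approach uses the gradient structure of $R$ and the absence of oscillation in the data. Suppose that the data are definable in an o-minimal structure, and that $f$ and each $g_i$ are bounded below by $-\ell(1+\|x\|)$ for some $\ell$. For $0<\mu\le\bar\mu$ and $\nu:=n+m+p+q$, we obtain the following results.

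1. The bound $\mu\|y\|\le C(1+\|R\|)\sqrt{\ln(3+1/\mu)}$ holds. Hence (A2) holds.
2. The logarithmic factor can be dropped for all such problems if and only if the structure is polynomially bounded. Otherwise its order is optimal.
3. For polynomials of degree at most $d$, the best coefficient of $\|R\|$ is $d^{\Theta(\nu)}$ in the worst case, while the power of $\mu$ remains one.
4. There is a continuous path of solutions of the regularized system leading from $\mu=\bar\mu$ to $\mu\to0$.

Lemma 4.1(ii) of [9] asserts that (A1)–(A3) make the iterates bounded. We disprove this by an example with affine data in two variables, for which (A6) also holds and $\|y^k\|$ has exact order $1/\mu_k$. For polynomial data, our bound is thus the best possible replacement for that lemma. We also prove a convergence theorem for the above class that uses (A1) and (A6) but not (A2), (A3) or (A5). It weakens (A4), and it necessarily allows for infeasible limits.

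Differentiating along a definable curve that tends to infinity is a standard technique; see [11, 14]. For fixed $\mu$ and no constraints, our argument reduces to a version at infinity of the Bochnak–Łojasiewicz inequality [4]. Definability has also been used to study limits of paths of critical points [2]. The new element here is an estimate that is uniform as $\mu\to0$ and allows residuals in all the multiplier equations.

Section 2 collects the facts that we use. Section 3 proves the lower bound, Section 4 applies it to the algorithm, and Section 5 contains the examples.

All norms are Euclidean, and $a_+:=\max\{a,0\}$. For a vector function $F$, the matrix $\nabla F$ has columns $\nabla F_i$, and $F_B$ is the subvector indexed by $B$. We write $y:=(x,\lambda^\phi,\lambda^g,\lambda^h)\in\Re^\nu$ and $z:=(\mu,y)$. A statement about $t$ holds *ultimately* if it holds for all large $t$.

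## 2 Preliminaries

Let $x^*$ be feasible for (1.1), and let $\mathcal I^{GH}:=\{i:G_i(x^*)=H_i(x^*)=0\}$. Consider the system

$$\begin{aligned}&\lambda_0\nabla f(x^*)-\nabla G(x^*)\Lambda-\nabla H(x^*)\Gamma+\nabla g(x^*)\Omega+\nabla h(x^*)\Pi=0,\\ &\Omega\ge0,\quad \Omega_ig_i(x^*)=0,\quad \Lambda_iG_i(x^*)=0,\quad \Gamma_iH_i(x^*)=0\quad\text{for all } i.\end{aligned}\tag{2.1}$$

The *MPCC Mangasarian–Fromovitz constraint qualification (MPCC-MFCQ)* holds at $x^*$ if (2.1) with $\lambda_0=0$ has only the zero solution. It is weaker than the MPCC-LICQ, which requires all active gradients to be linearly independent.

The point $x^*$ is *strongly stationary* if (2.1) has a solution with $\lambda_0=1$ and $\Lambda_i,\Gamma_i\ge0$ for $i\in\mathcal I^{GH}$. Multiplying (2.1) by a vector $v$ in the contingent cone of the feasible set then gives $\nabla f(x^*)^Tv\ge0$. Thus a strongly stationary point is *B-stationary*.

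An *o-minimal structure* is a family of subsets of the spaces $\Re^k$ that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose members in $\Re$ are finite unions of points and intervals. Its members, and the functions whose graphs are members, are called *definable*. The structure is *polynomially bounded* if every definable $a:(t_0,\infty)\to\Re$ ultimately satisfies $|a(t)|\le t^D$ for some $D$. The semialgebraic sets form a polynomially bounded structure. There is also an o-minimal structure in which $\exp$ and $\ln$ are definable [19].

**Proposition 2.1** *Fix an o-minimal structure.*

*(i) [5] A definable function $a:(t_0,\infty)\to\Re$ is ultimately continuously differentiable and monotone, and $a'$ is definable. A definable condition on $t$ ultimately holds or ultimately fails.*

*(ii) [5] A definable family of nonempty sets $\mathcal S_t$ has a definable selection $z(t)\in\mathcal S_t$.*

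*(iii) [5] A definable set has finitely many connected components, and they are definable and path connected.*

*(iv) [13] If the structure is not polynomially bounded, then $\exp$ is definable.*

**Proposition 2.2** [3, Theorem 14.16] *There is an absolute constant $A_0$ with the following property. Let $k\ge1$, and let a subset of $\Re^{2+k}$ be described by a Boolean combination of sign conditions on polynomials of degree at most $d_0$, where $d_0\ge2$. Then its projection to $\Re^2$ has such a description with degrees at most $d_0^{A_0k}$.*

**Lemma 2.1** *Let $a$ and $b$ be definable functions with $b(t)\to+\infty$ as $t\to\infty$. Then $b'>0$ ultimately, and*

$$\lim\frac{a'}{b'}=\lim\frac ab,\qquad\text{and, if } a>0,\qquad \lim\frac{a'/a}{b'/b}=\lim\frac{\ln a}{\ln b},$$

*where all limits exist in $[-\infty,+\infty]$. If $w$ is a definable vector function with $\|w\|\le b$, then $\|w'\|\le 2b'$ ultimately.*

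**Proof.** By Proposition 2.1(i), $b'>0$ ultimately and the limits on the left exist. The equalities follow from l'Hôpital's rule, which needs only that the denominator tends to infinity. Applying the first equality to each component of $w$ shows that $w'/b'$ tends to a vector of norm at most one. $\square$

## 3 Coerciveness of the Smoothing Reformulation

We first recall the reformulation of [9]. Let

$$\begin{aligned}\phi(\mu,a,b)&:=a+b-\sqrt{a^2+b^2+4\mu^2},\\ \psi(\mu,a,b)&:=a+b-\sqrt{(a-b)^2+4\mu^2},\\ \theta(\mu,a)&:=\big(a+\sqrt{a^2+4\mu^2}\big)/2.\end{aligned}$$

Put $\Phi_i(\mu,x):=\phi(\mu,G_i(x),H_i(x))$, $\Theta_i:=\theta(\mu,\lambda^g_i)$ and

$$L(z):=f(x)-(\lambda^\phi)^T\Phi(\mu,x)+\Theta^Tg(x)+(\lambda^h)^Th(x).$$

Fix $c>0$ and write $\varepsilon:=c\mu$. The map $R$, which is denoted by $H$ in [9], is $R(z):=(\mu,r^x,r^\phi,r^g,r^h)$, where

$$\begin{aligned}r^x&:=\nabla_xL(z)+\varepsilon x,& r^\phi&:=\Phi(\mu,x)+\varepsilon\lambda^\phi,\\ r^g_i&:=\psi(\mu,\lambda^g_i,-g_i(x))+\varepsilon\lambda^g_i,\qquad& r^h&:=-h(x)+\varepsilon\lambda^h.\end{aligned}\tag{3.1}$$

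It is continuously differentiable for $\mu>0$.

**Assumption 3.1** *The functions $f,g,h,G,H$ are definable in one o-minimal structure, and there is $\ell\ge0$ such that*

$$f(x)\ge-\ell(1+\|x\|)\quad\text{and}\quad g_i(x)\ge-\ell(1+\|x\|)\quad\text{for all } x \text{ and } i.\tag{3.2}$$

**Remarks on Assumption 3.1**

1. Condition (3.2) holds for functions that are convex, Lipschitz continuous, or bounded below. No growth condition is imposed on $h$, $G$ or $H$.
2. Every definable MPCC has an equivalent form that satisfies (3.2). Minimize a new variable $s_0$ subject to $f(x)-s_0=0$, $g(x)-s=0$, $s\le0$ and the remaining constraints. The results then apply to the map $R$ of this form.

Fix $\bar\mu>0$ and define

$$K_1:=1+3(1+c\bar\mu)\sqrt p,\qquad K_2:=2+(1+3p)(1+\ell),\qquad K:=8\max\{K_1,K_2\}.$$

Let $\omega(\mu):=\sqrt{\ln(3+1/\mu)}$, so that $\omega\ge1$.

**Theorem 3.1** *Suppose that Assumption 3.1 is satisfied. There is a constant $C$, depending on the data, $c$ and $\bar\mu$, such that the following hold for all $z$ with $0<\mu\le\bar\mu$.*

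*(i) $c\mu\|y\|\le C(1+\|R(z)\|)\,\omega(\mu)$. In particular, (A2) holds.*

*(ii) If the structure is polynomially bounded, then $c\mu\|y\|\le C(1+\|R(z)\|)$.*

*(iii) If the data are polynomials of degree at most $d$, where $d\ge2$, then*

$$c\mu\|y\|\le C+3Kd^{A\nu}\|R(z)\|,$$

*where $A$ is an absolute constant.*

For comparison, a monotone map $T$ satisfies $\varepsilon\|y\|\le\|T(0)\|+\|T(y)+\varepsilon y\|$.

The proof needs two lemmas. For $z$ with $0<\mu\le\bar\mu$, let

$$\rho:=\|R(z)\|,\qquad B=B(z):=\{i:\lambda^g_i+g_i(x)>0\}.$$

Note that $\mu\le\rho$.

**Lemma 3.1** *For every $i$ we have $0\le\Theta_i-\lambda^g_i\le3\rho$. Moreover,*

*(i) if $i\notin B$, then $|\lambda^g_i|\le2\rho$, $\ g_i(x)\le2\rho$ and $0<\Theta_i\le3\rho$;*

*(ii) if $i\in B$, then $|\varepsilon\lambda^g_i-2g_i(x)|\le3\rho$ and $g_i(x)\ge-2\rho$.*

**Proof.** Write $\lambda:=\lambda^g_i$ and $s:=2\min\{\lambda,-g_i(x)\}+\varepsilon\lambda$. Since $|\psi(\mu,a,b)-2\min\{a,b\}|\le2\mu$, we have $|s|\le3\rho$. From $s\le(2+\varepsilon)\lambda$ we get $\lambda\ge-2\rho$. Together with $\lambda_+<\Theta_i\le\lambda_++\mu$, this proves the first assertion.

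If $i\notin B$, then $s=(2+\varepsilon)\lambda$ and $g_i(x)\le-\lambda$, which gives (i). If $i\in B$, then $s=\varepsilon\lambda-2g_i(x)>-(2+\varepsilon)g_i(x)$, which gives (ii). $\square$

Define

$$w:=\big(\Phi(\mu,x),\sqrt2\,g_B(x),h(x)\big),\qquad N=N(z):=\big(\varepsilon^2\|x\|^2+\|w\|^2\big)^{1/2}.$$

By (3.1) and Lemma 3.1, $\varepsilon y$ lies within distance $K_1\rho$ of $(\varepsilon x,-\Phi,\hat g,h)$, where $\hat g_i=2g_i(x)$ for $i\in B$ and $\hat g_i=0$ otherwise. Hence

$$N-K_1\rho\le\varepsilon\|y\|\le\sqrt2N+K_1\rho.\tag{3.3}$$

Since $|\varepsilon\Theta_i-2g_i(x)|\le3(1+c\bar\mu)\rho$ for $i\in B$, we also have

$$\big(-\varepsilon\lambda^\phi,\ \varepsilon\Theta_B/\sqrt2,\ \varepsilon\lambda^h\big)=w+\eta,\qquad\|\eta\|\le K_1\rho.\tag{3.4}$$

The next lemma is the main step. It says that when the residual is small compared with $N$, the quantity $N$ must grow much more slowly than $\|x\|$.

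**Lemma 3.2** *Suppose that Assumption 3.1 is satisfied. Let $z(t)$ be a definable curve along which $0<\mu\le\bar\mu$, $N\to\infty$, and ultimately $N\ge K(1+\rho)$. Then $\xi:=\|x\|\to\infty$, and ultimately*

$$\frac{N'}{N}\le\left(\frac{K(1+\rho)}{N}\right)^2\frac{\xi'}{\xi}.\tag{3.5}$$

**Proof.** By Proposition 2.1(i), ultimately $B$ is constant and the curve is continuously differentiable. If $\xi$ were bounded, then so would be $N$. Thus $\xi\to\infty$.

Primes will denote total derivatives with respect to $t$. Multiply the definition of $r^x$ by $\varepsilon x'$, and use $\nabla_x\Phi^Tx'=\Phi'-\mu'\partial_\mu\Phi$ and (3.4). This gives

$$w^Tw'+\varepsilon^2\xi\xi'=\varepsilon\Big[(r^x)^Tx'-f'-\sum_{i\notin B}\Theta_ig_i'\Big]-\eta^Tw'-\mu'\,\varepsilon(\lambda^\phi)^T\partial_\mu\Phi.\tag{3.6}$$

By Lemma 2.1 and (3.2), ultimately

$$\|x'\|\le2\xi',\quad -f'\le(1+\ell)\xi',\quad -g_i'\le(1+\ell)\xi',\quad\|w'\|\le2N',$$

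and $\mu'=o(N')$. We estimate the three terms on the right of (3.6).

(a) By Lemma 3.1(i), the bracket is at most $S\xi'$, where $S:=K_2(1+\rho)$. Note that $S\le N/8$.

(b) We have $|\eta^Tw'|\le2K_1\rho N'\le NN'/4$.

(c) The last term is $o(NN')$, since $\|\varepsilon\lambda^\phi\|\le N+\rho\le2N$ and $|\partial_\mu\Phi_i|\le2$.

Put $X:=\varepsilon\xi$, $u:=\xi'/\xi>0$ and $\kappa:=\lim X/N\in[0,1]$. By Lemma 2.1, $XX'/(NN')\to\kappa^2$. We also have $w^Tw'=NN'-XX'$ and $\varepsilon\xi'=Xu$. Dividing (3.6) by $NN'$ therefore yields

$$1-\kappa^2+\frac{X(X-S)u}{NN'}\le\frac14+o(1).\tag{3.7}$$

Suppose that $\kappa\ge1/2$. Then ultimately $X'>0$ and $X\ge N/4\ge2S$. Since $X\le c\bar\mu\xi$, Lemma 2.1 gives $X'/X\le(1+o(1))u$. Consequently

$$X(X-S)u\ge\tfrac12X^2u\ge\big(\tfrac12-o(1)\big)XX'.$$

The left side of (3.7) is then at least $1-\kappa^2/2-o(1)\ge1/2-o(1)$, a contradiction.

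Hence $\kappa<1/2$, and (3.7) shows that ultimately

$$\tfrac12NN'\le X(S-X)u\le\tfrac14S^2u.$$

This implies (3.5). $\square$

**Proof of Theorem 3.1.** By (3.3), it suffices to bound $N$. We begin with (ii).

(ii) Suppose that $N/(1+\rho)$ is unbounded. By Proposition 2.1(ii), there is a definable curve with $0<\mu\le\bar\mu$ and $N\ge t(1+\rho)$. Lemmas 3.2 and 2.1 give $\ln N=o(\ln\xi)$. But polynomial boundedness gives $\xi\le t^D\le N^D$ ultimately, for some $D>0$. This is a contradiction.

(i) By (ii) and Proposition 2.1(iv), we may assume that $\ln$ is definable, and hence so is $\omega$. If the bound fails, there is a definable curve with $0<\mu\le\bar\mu$ and $N\ge t(1+\rho)\omega(\mu)$. By Lemma 3.2, ultimately

$$\frac{N'}{N}\le\frac{K^2}{t^2\omega(\mu)^2}\,\frac{\xi'}{\xi}.\tag{3.8}$$

In particular $\ln N=o(\ln\xi)$. Since $c\mu\xi\le N$, ultimately

$$\omega(\mu)^2\ge\ln(1/\mu)\ge\ln\xi-\ln N+\ln c\ge\tfrac12\ln\xi.$$

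Substituting this in (3.8) gives $(\ln N)'\le2K^2t^{-2}(\ln\ln\xi)'$. Therefore $\ln N=o(\ln\ln\xi)$, which contradicts $N^2\ge\omega(\mu)^2\ge\frac12\ln\xi$.

(iii) We bound the exponent $D$ by quantifier elimination, as is done for effective Łojasiewicz inequalities [17]. Let $M\ge K$, and suppose that $N$ is unbounded on

$$\{z:0<\mu\le\bar\mu,\ N\ge M(1+\rho)\}.$$

Then $N$ is unbounded on the subset $\mathcal S$ where $B(z)$ equals some fixed index set. Let

$$\mathcal T:=\{(t,s):\text{there is } z\in\mathcal S\text{ with } N(z)\ge t\text{ and }\|x\|\le s\}.$$

Introduce new variables for $N$, $\rho$, the $m+2p$ square roots in (3.1), and the reciprocals of the $m$ square roots in $\Phi$. Then $\mathcal T$ is obtained by eliminating at most $3\nu+3\le6\nu$ variables from polynomial conditions of degree at most $4d+2\le d^4$. By Proposition 2.2, $\mathcal T$ is described by finitely many nonzero polynomials of degree at most $D:=d^{2A\nu}$, where $A:=12A_0$. The number $D$ does not depend on $M$.

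The function $s(t):=\inf\{s:(t,s)\in\mathcal T\}$ is finite. The point $(t,s(t))$ lies on the boundary of $\mathcal T$, so one of these polynomials vanishes there. Cauchy's bound for the roots of a polynomial gives $s(t)=O(t^D)$.

Choose a semialgebraic curve in $\mathcal S$ with $N\ge t$ and $\xi\le s(t)+1$. By Lemmas 2.1 and 3.2,

$$\frac1D\le\lim\frac{\ln N}{\ln\xi}\le\frac{K^2}{M^2}.$$

This is impossible for $M=2K\sqrt D$. Hence $N\le C'+2K\sqrt D\,\rho$ for some constant $C'$. Since $K_1\le K/8$ and $2\sqrt2+1/8<3$, the result follows from (3.3). $\square$

For $P_0$ complementarity problems, the regularized solutions form a continuous path [6]. Theorem 3.1 gives a counterpart for the MPCC, although the solutions need not be unique and $\mu$ need not be monotone along the path.

**Theorem 3.2** *Suppose that Assumption 3.1 is satisfied. Then the set*

$$\mathcal Z:=\{z:0<\mu\le\bar\mu,\ R(z)=(\mu,0)\}$$

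*contains a continuous path $z(t)$, $t\ge0$, with $\mu(0)=\bar\mu$ and $\mu(t)\to0$.*

**Proof.** The partial derivatives of $\psi(\mu,\lambda,-s)+\varepsilon\lambda$ with respect to $\lambda$ and $s$ are

$$1-\tau+\varepsilon>\varepsilon\quad\text{and}\quad-(1+\tau)<0,\qquad\text{where }\ \tau:=\frac{\lambda+s}{\sqrt{(\lambda+s)^2+4\mu^2}}.\tag{3.9}$$

So this function has a unique zero $\lambda=\hat\lambda(\mu,s)$, which is smooth and increases with $s$. Put $\chi(\mu,s):=\int_0^s\theta(\mu,\hat\lambda(\mu,a))\,da$ and

$$P_\mu(x):=f(x)+\frac\varepsilon2\|x\|^2+\frac{\|\Phi(\mu,x)\|^2+\|h(x)\|^2}{2\varepsilon}+\sum_{i=1}^p\chi(\mu,g_i(x)).$$

Eliminating the multipliers from (3.1) shows that $z\mapsto(\mu,x)$ maps $\mathcal Z$ homeomorphically onto $\{(\mu,x):0<\mu\le\bar\mu,\ \nabla P_\mu(x)=0\}$. Since $\chi(\mu,\cdot)$ is increasing and convex, (3.2) implies that $P_\mu(x)\to\infty$ as $\|x\|\to\infty$.

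Let $0<\hat\mu<\bar\mu$. By Theorem 3.1(i), one open ball contains the zeros of $\nabla P_\mu$ for all $\mu\in[\hat\mu,\bar\mu]$. If a $C^1$ function tends to infinity and has a bounded critical set, then its gradient has degree one on large balls [1]. The Leray–Schauder continuation theorem [12] therefore gives a connected subset of $\mathcal Z$ that meets both levels $\mu=\hat\mu$ and $\mu=\bar\mu$.

The set $\mathcal Z$ is definable, so it has finitely many components. One of them must meet the level $\bar\mu$ and arbitrarily small levels. By Proposition 2.1, this component contains a continuous curve with $\mu\to0$, and that curve can be joined within the component to the level $\bar\mu$. $\square$

## 4 Algorithm Description and Convergence Analysis

Let $e^1$ be the first unit vector and $\alpha(z):=\beta\|R(z)\|\min\{1,\|R(z)\|^\gamma\}$.

**Algorithm 4.1** *(Huang and Sun [9])*

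**Step 0** Take $\delta,\sigma\in(0,1)$, $\gamma\in(0,1]$, $c>0$ and a point $z^0$ with $\mu_0>0$. Take $\beta\in(0,1)$ with $\beta\|R(z^0)\|\le\mu_0$. Let $k:=0$.

**Step 1** Solve $R'(z^k)\Delta z^k=-R(z^k)+\alpha(z^k)e^1$.

**Step 2** Find the largest $s_k\in\{1,\delta,\delta^2,\dots\}$ with

$$\|R(z^k+s_k\Delta z^k)\|\le[1-\sigma(1-\beta)s_k]\,\|R(z^k)\|.$$

**Step 3** Put $z^{k+1}:=z^k+s_k\Delta z^k$, increase $k$ by one, and return to Step 1.

Here $R'$ is the exact Jacobian, as the analysis in [9] requires. (The matrix displayed in [9, (3.5)] differs from it; for instance, it has $c$ in place of $c\mu$.)

**Assumption 4.1** *Conditions (A1) and (A6) hold. That is, $R'(z^k)$ is nonsingular for all $k$, and $\nabla_x^2L(z^k)$ is positive semidefinite for all large $k$.*

For $s\in[0,1]$, Step 1 gives

$$\|R(z^k)+sR'(z^k)\Delta z^k\|\le[1-(1-\beta)s]\,\|R(z^k)\|,\tag{4.1}$$

so the line search is finite. Also $\mu_{k+1}=(1-s_k)\mu_k+s_k\alpha(z^k)$. By induction, as in [9, Theorem 4.1], $\|R(z^k)\|$ decreases and

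$$0<\alpha(z^k)\le\mu_{k+1}\le\mu_k.\tag{4.2}$$

The following is a pointwise form of [9, Proposition 4.1].

**Proposition 4.1** *If $\mu>0$ and $\nabla_x^2L(z)$ is positive semidefinite, then $R'(z)$ is nonsingular.*

**Proof.** Let $R'(z)\Delta z=0$. Then $\Delta\mu=0$. By (3.1) and (3.9), the numbers $-\Delta\lambda^\phi_i$, $\Delta\lambda^g_i$ and $\Delta\lambda^h_i$ are positive multiples of $\nabla_x\Phi_i^T\Delta x$, $\nabla g_i^T\Delta x$ and $\nabla h_i^T\Delta x$, respectively. Multiply the block of equations belonging to $r^x$ by $\Delta x$. Since $\theta(\mu,\cdot)$ is increasing, we get $\Delta x^T(\nabla_x^2L(z)+\varepsilon I)\Delta x\le0$. Thus $\Delta x=0$, and hence $\Delta z=0$. $\square$

We measure infeasibility by the continuously differentiable function

$$V(x):=\tfrac12\|\Phi(0,x)\|^2+\|g(x)_+\|^2+\tfrac12\|h(x)\|^2.$$

**Theorem 4.1** *Suppose that Assumptions 3.1 and 4.1 are satisfied. Then the iterates of Algorithm 4.1 have the following properties.*

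*(i) $R(z^k)\to0$ and $\mu_k\to0$.*

*(ii) If the structure is polynomially bounded, then $\|y^k\|=O(1/\mu_k)$ and $\{V(x^k)\}$ is bounded.*

*(iii) Every accumulation point $x^*$ of $\{x^k\}$ satisfies $\nabla V(x^*)=0$.*

*(iv) If such a point is feasible and satisfies the MPCC-MFCQ, then it is strongly stationary, and hence B-stationary.*

**Proof.** We take $\bar\mu:=\mu_0$.

(i) Suppose that $\|R(z^k)\|$ has a positive limit. By (4.2), $\mu_k$ is bounded away from zero. By Theorem 3.1(i), a subsequence of $\{z^k\}$ converges. The Hessian is positive semidefinite at its limit, so $R'$ is nonsingular there by Proposition 4.1.

Along this subsequence $\Delta z^k$ is therefore bounded, and (4.1) gives

$$\|R(z^k+s\Delta z^k)\|\le[1-(1-\beta)s]\,\|R(z^k)\|+o(s)$$

uniformly in $k$. So $s_k$ is bounded away from zero on the subsequence. Then $\|R(z^k)\|$ is reduced by a fixed factor infinitely often, a contradiction.

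(ii) The first claim follows from Theorem 3.1(ii). By (3.3), $N(z^k)$ is then bounded. The second claim follows because $|\Phi_i(\mu,x)-\Phi_i(0,x)|\le2\mu$, and $g_i(x)\le2\rho$ for $i\notin B$.

(iii) Pass to a subsequence with $x^k\to x^*$; we suppress the index $k$. By (i), (3.1) and Lemma 3.1,

$$\varepsilon\lambda^\phi\to-\Phi(0,x^*),\qquad\varepsilon\Theta\to2g(x^*)_+,\qquad\varepsilon\lambda^h\to h(x^*).$$

The vectors $\nabla_x\Phi_i$ are bounded, and they tend to $\nabla_x\Phi_i(0,x^*)$ whenever $\Phi_i(0,x^*)\ne0$. Hence $\nabla V(x^*)=\lim\varepsilon r^x=0$.

(iv) Put $\zeta_i:=\sqrt{G_i^2+H_i^2+4\mu^2}$, $a_i:=1-G_i/\zeta_i$ and $b_i:=1-H_i/\zeta_i$. Then

$$\nabla_x\Phi_i=a_i\nabla G_i+b_i\nabla H_i,\qquad a_i,b_i\in[0,2],\qquad a_i+b_i\ge2-\sqrt2.$$

We may assume that $a_i\to a_i^*$ and $b_i\to b_i^*$. By feasibility, $a_i^*G_i(x^*)=b_i^*H_i(x^*)=0$. If $g_i(x^*)<0$, then Lemma 3.1 shows that $i\notin B$ for large $k$, and so $\Theta_i\to0$.

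Suppose that $(\lambda^\phi,\Theta,\lambda^h)$ is unbounded. Divide $r^x$ by the norm of this vector and pass to a limit. This gives a solution of (2.1) with $\lambda_0=0$, which is nonzero because $a_i^*+b_i^*>0$. That contradicts the MPCC-MFCQ.

We may therefore assume that $(\lambda^\phi,\Theta,\lambda^h)\to(\lambda^*,\Omega,\Pi)$. Then (2.1) holds with $\lambda_0=1$, $\Lambda_i=\lambda^*_ia_i^*$ and $\Gamma_i=\lambda^*_ib_i^*$. It remains to show that $\lambda^*_i\ge0$ for $i\in\mathcal I^{GH}$. As in [7, 9], we test the Hessian on one direction, but we choose the direction differently.

The gradients of $G_j$ and $H_j$, $j\in\mathcal I^{GH}$, are linearly independent at $x^*$. Hence there is a bounded sequence of vectors $v$ such that $(\nabla G_j^Tv,\nabla H_j^Tv)$ is zero for $j\in\mathcal I^{GH}\setminus\{i\}$, and is a unit vector orthogonal to $(G_i,H_i)$ for $j=i$. The Hessian of $\phi(\mu,\cdot,\cdot)$ at $(G_j,H_j)$ is

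$$-\frac1{\zeta_j}\left[I-\frac1{\zeta_j^2}\begin{pmatrix}G_j\\H_j\end{pmatrix}\begin{pmatrix}G_j\\H_j\end{pmatrix}^{T}\right],$$

and $\zeta_j$ is bounded away from zero for $j\notin\mathcal I^{GH}$. Consequently, for large $k$,

$$0\le v^T\nabla_x^2L\,v=\lambda^\phi_i/\zeta_i+O(1).$$

Since $\zeta_i\to0$, we obtain $\lambda^*_i\ge0$. $\square$

The proof of (iv) uses semidefiniteness on the whole space, which is what [9] assumes. It does not remove (A5) from the theorem of [7], where the Hessian condition is imposed only on a tangent space.

**Corollary 4.1** *Suppose that Assumptions 3.1 and 4.1 are satisfied and the structure is polynomially bounded. Suppose also that $V$ has bounded level sets, and that every stationary point of $V$ is feasible and satisfies the MPCC-MFCQ. Then $\{z^k\}$ is bounded, and every accumulation point of $\{x^k\}$ is B-stationary.*

**Proof.** By Theorem 4.1(ii), $\{x^k\}$ is bounded. By (iii) and the proof of (iv), $(\lambda^\phi,\Theta,\lambda^h)$ is bounded along every subsequence on which $x^k$ converges. Hence it is bounded, and so is $\lambda^g$ by Lemma 3.1. The last claim follows from (iii) and (iv). $\square$

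## 5 Examples

The first example disproves [9, Lemma 4.1(ii)]. It also shows that the order $1/\mu_k$ in Theorem 4.1(ii) is attained, and that the point $x^*$ in Theorem 4.1(iii) can be infeasible.

**Example 5.1** Given $c>0$, consider

$$\begin{array}{rl}\text{Minimize}&(6/c)(x_1+x_2)\\ \text{Subject to}&\min\{1+x_1-x_2,\ 1-x_1+x_2\}=0,\quad\min\{3x_1,\ 3x_2\}=0.\end{array}$$

The feasible points are $(1,0)$ and $(0,1)$. Both are strictly complementary and have two independent active gradients. So $R$ has exactly two zeros, and (A3) holds. Condition (A2) holds by Theorem 3.1.

Let $\mathcal W:=\{z:0<\mu\le1/2,\ x=0,\ \lambda_2^\phi=2/c\}$. On $\mathcal W$ we have $\nabla_x\Phi_1=0$, $\nabla_x\Phi_2=(3,3)$ and $\Phi_2=-2\mu$. Therefore

$$r^x=0,\qquad r_2^\phi=0,\qquad r_1^\phi=2-\sqrt{2+4\mu^2}+c\mu\lambda_1^\phi,\tag{5.1}$$

and

$$\nabla_x^2L(z)=\frac9{c\mu}I+\frac{2\lambda_1^\phi}{\sqrt{2+4\mu^2}}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

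Let $z\in\mathcal W$ with $\|R(z)\|\le1$. Then $c\mu|\lambda_1^\phi|\le2$, so the second term has norm at most $4\sqrt2/(c\mu)$. Thus the Hessian is positive definite and $R'(z)$ is nonsingular. By (5.1), the Newton equation has a solution that changes only $\mu$ and $\lambda_1^\phi$, and this must be its unique solution.

Start Algorithm 4.1, with any admissible parameters, at a point of $\mathcal W$ with $\lambda_1^\phi=0$. Then $\|R(z^0)\|<1$. By induction and (4.2), all iterates lie in $\mathcal W$, and (A1) and (A6) hold. Theorem 4.1(i) and (5.1) now give

$$R(z^k)\to0,\qquad x^k=0\ \text{ for all } k,\qquad c\mu_k\|y^k\|\to2-\sqrt2.$$

The iterates are unbounded, and any positive tolerance on $\|R\|$ is met at an infeasible point.

The proof of [9, Lemma 4.1(ii)] treats $R$ as weakly univalent, which does not follow from the assumptions made there. The statement about accumulation points of $\{z^k\}$ in [9, Theorem 4.2] is not contradicted, since here there are none.

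In the next three examples, $f=0$ and $m=p=0$. Writing $\lambda$ for $\lambda^h$, we have

$$r^x=\nabla h(x)\lambda+\varepsilon x,\qquad r^h=\varepsilon\lambda-h(x).$$

In each case the origin is the only feasible point and $\nabla h(0)$ is nonsingular. To obtain $m=1$, one may append the constraint $\min\{s,1\}=0$ in a new variable $s$. Setting $s$ and its multiplier to zero changes $\|R\|$ by at most $2\mu^2$.

**Example 5.2** *(The coefficient in Theorem 3.1(iii) must be exponential.)* Let $n,d\ge2$, and let

$$h_1(x):=x_1,\qquad h_j(x):=x_j-x_{j-1}^d\quad(2\le j\le n).$$

Chains of this kind are familiar from lower bounds for Łojasiewicz exponents [10]. Put $D:=d^{n-1}$ and, for $t\ge1$,

$$x_j:=t^{d^{j-1}},\qquad\varepsilon:=\frac{t^{1-D}}{\sqrt D},\qquad\lambda_j:=\frac{d^{1-j}t^2}{\varepsilon x_j}.$$

Then $h(x)=(t,0,\dots,0)$ and $\varepsilon\lambda_1=t$. Hence $r_1^h=0$, and $r_j^h=\varepsilon\lambda_j\in(0,1]$ for $j\ge2$. For $j<n$ we have $\lambda_j=dx_j^{d-1}\lambda_{j+1}$, so $r_j^x=\varepsilon x_j\in(0,1]$. Finally, $r_n^x=\lambda_n+\varepsilon x_n=2t/\sqrt D$.

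As $t\to\infty$, we get $\mu\to0$, $\|R\|=2t/\sqrt D+O(1)$ and $c\mu\|y\|\ge t$. Thus an inequality $c\mu\|y\|\le C+C'\|R\|$ requires

$$C'\ge\tfrac12d^{(n-1)/2}=\tfrac12d^{(\nu-2)/4}.$$

**Example 5.3** *(The factor $\omega$ is optimal.)* Let $n=1$ and $h(x):=\operatorname{sign}(x)\sqrt{\ln(1+x^2)}$. This function is analytic. By Proposition 2.1(iv), it is definable in every o-minimal structure that is not polynomially bounded.

Take $x:=1/\varepsilon$ and $\lambda:=h(x)/\varepsilon$. Since $hh'=x/(1+x^2)$, we have $r^h=0$ and $r^x=1+x^2/(1+x^2)\in(1,2)$. So $\|R\|$ stays bounded as $\mu\to0$, whereas

$$c\mu\|y\|\ge\sqrt{\ln(1+\varepsilon^{-2})}=(\sqrt2+o(1))\,\omega(\mu).$$

Thus the bound in Theorem 3.1(ii) holds for all problems satisfying Assumption 3.1 in a given structure if and only if that structure is polynomially bounded.

**Example 5.4** *(Analyticity cannot replace definability.)* Let $n=1$ and $h(x):=x(2+\sin x)$. Fix any $c,\mu>0$ and put $\lambda:=h(x)/\varepsilon$. Then $r^h=0$ and $\varepsilon r^x=h(x)h'(x)+\varepsilon^2x$. At $x=j\pi$, the last expression equals

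$$x\big(4+\varepsilon^2+2(-1)^jx\big),$$

whose sign alternates for large integers $j$. Hence $R(z)=(\mu,0)$ on an unbounded set. So (A2) fails, even though the global error bound $|x|\le|h(x)|$ holds.

**Example 5.5** *(Neither part of (3.2) can be omitted.)* Fix any $c,\mu>0$.

(a) Let $f(x):=-x_1^2x_2$, with the single constraint $h(x):=x_1x_2=0$. At $x=(t,\varepsilon)$ and $\lambda^h=t$, we have $r^h=0$ and $r^x=(0,\varepsilon^2)$ for every $t$.

(b) Let $f:=0$, with the single constraint $g(x):=1-x^2\le0$. Choose $\lambda^g$ with $\theta(\mu,\lambda^g)=\varepsilon/2$. Then $r^x=0$ for all $x$, and $r^g\to(2+\varepsilon)\lambda^g$ as $x\to\infty$.

In both cases the data are polynomial, and (A2) fails for every choice of the regularization constant $c$.
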